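# Suppression of chaos in a recurrent neural network with a gain-independent fraction of undriven neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong input can make a chaotic recurrent neural network forget its initial state, provided that it reaches enough neurons. For Gaussian networks of gain $g$ with randomly placed inputs, the mean-field theory of Takasu and Aoyagi allows only a fraction of order $1/g$ of the neurons to remain undriven. We ask how far this can be improved by adapting the input connections to the recurrent weights.

For an activation that saturates exactly, such as the hard tanh, we prove that *every* network with self-couplings at most $1/4$ in modulus can leave a fraction $c>0$ undriven, independently of its size, gain and wiring. All initial states then converge together exponentially under any sufficiently amplified scalar signal that is rarely near zero, including white noise. For the error-function activation we obtain the fraction $c/(1+\ln d)$, where $d$ is the maximum in-degree, and the fraction $c$ for constant inputs. In a large dense Gaussian network with this activation, an explicit rule leaves 2% undriven at every sufficiently large gain.

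Conversely, some networks cannot leave more than one third undriven. In the dense Gaussian network at large gain, no infinitely amplified scalar input to at most 0.1% of the neurons synchronizes all initial states in sublinear time.

## I. INTRODUCTION

A recurrent neural network (RNN) can serve as a reservoir when its state is determined by its input history. This requirement is called the echo state property [1]. Strongly coupled random RNNs are chaotic in the absence of input [2], but a sufficiently strong drive can make their maximum conditional Lyapunov exponent (MCLE) negative [3,4].

In practice the input may reach only a fraction $p$ of the neurons, called the input partiality. Takasu and Aoyagi [5] studied this situation for Gaussian couplings of gain $g$ and density $\alpha$. Their mean-field exponent at infinite amplification is

$$
\lambda_\infty=\frac12\ln\frac{\alpha g^2(1-p)}{\sqrt{1+\pi K_\infty}},
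\qquad p\alpha g^2\le K_\infty\le\alpha g^2 .
$$

It changes sign at a critical partiality $p_c$, and $1-p_c\sim\sqrt{\pi/\alpha}\,/g$ as $g\to\infty$. A strongly chaotic network must therefore be driven almost everywhere. Their input connections, however, are independent of the recurrent weights, and the structure of an input is known to affect its ability to suppress chaos [6,7].

Two general methods select input neurons for a given network with zero self-couplings. The first drives a feedback vertex set, leaving an acyclic subnetwork undriven [8,9]. For maximum in-degree $d$, it guarantees an undriven fraction $1/(d+1)$, and no more on disjoint complete graphs. The second follows by combining the norm criterion of Ref. [1] with matrix paving [10–12]. It guarantees a fraction of order $\|J\|^{-2}$ for a weight matrix $J$ of large norm. Control nodes have also been counted for majority-type Boolean networks, with controllability as the objective [13]. We know of no earlier guarantee that is independent of both gain and in-degree.

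In this work, we obtain such a guarantee for exactly saturating activations and arbitrary weights with $|J_{ii}|\le1/4$. For the error function we lose a factor $1+\ln d$ (Theorem 1). This loss disappears for constant inputs (Theorem 2) and for the ensemble of Ref. [5] at large gain (Theorem 3). Theorem 4 gives lower bounds on $p$. The construction uses a semidefinite program, paving, and the recent proof of the Komlós conjecture [14,15]. These results do not contradict the value of $p_c$, because our input connections depend on $J$.

## II. NETWORK MODEL

We write the model of Ref. [5] in terms of the rates $r(t)\in[-1,1]^N$:

$$
r(t+1)=\phi\big(Jr(t)+\xi u\,s(t)\big). \tag{1}
$$

Here $s(t)$ is a scalar signal, $\xi$ is its amplification, and $u$ is the vector of input weights. The undriven set is $F=\{i:u_i=0\}$, so $p=1-|F|/N$. Unmarked norms are Euclidean or operator norms, and $J_{UV}$ denotes a submatrix. The letter $c$ denotes positive absolute constants.

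The activation $\phi$ is a *sigmoid*: it is odd, 1-Lipschitz, concave on $[0,\infty)$, and tends to 1 at $+\infty$. We assume that it is either continuously differentiable or *hard*, meaning equal to 1 beyond some finite point. Examples are $\operatorname{erf}(\sqrt\pi x/2)$, used in Ref. [5], and the hard tanh. Every sigmoid satisfies

$$
|\phi(y')-\phi(y)|\le\frac{2}{|y|}\,|y'-y|\qquad(y\ne0). \tag{2}
$$

Indeed, let $y>0$. If $y'\ge0$, concavity bounds the chord slope by $\phi(y)/y$. If $y'<0$, the left side is at most 2 and $|y'-y|\ge y$.

Let $b(t)=\operatorname{sgn}s(t)\in\{\pm1\}$, and let $v_j=\operatorname{sgn}u_j$ for $j\notin F$. As $\xi\to\infty$, Eq. (1) becomes

$$
r_j(t+1)=v_jb(t)\quad(j\notin F),\qquad
r_i(t+1)=\phi\big((Jr(t))_i\big)\quad(i\in F). \tag{3}
$$

We say that $u$ **entrains** the network within $L$ steps if, for every sign sequence $b$, the $L$-step map of Eq. (3) is $1/2$-Lipschitz on the whole cube. We omit $L$ when its value is immaterial.

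Entrainment carries over to finite amplification. For hard $\phi$, Eqs. (1) and (3) coincide when $|\xi s(t)|$ is large. Otherwise the one-step maps converge in $C^1$ on the cube, since $\phi'(y)\le2/|y|$. Thus there is a $\xi_0$ such that every block of $L$ steps with $|\xi s(t)|\ge\xi_0$ is $3/4$-Lipschitz. Every other block has Lipschitz constant at most $\max(1,\|J\|)^L$. The upper density of these other blocks is at most $L$ times that of $\{t:|s(t)|<\xi_0/\xi\}$. This proves the following.

**Lemma 1.** *Suppose that $u$ entrains the network, and that the upper density of $\{t:|s(t)|<\kappa\}$ tends to zero as $\kappa\to0$. For all sufficiently large $\xi$, the Lipschitz constant of the $t$-step map of Eq. (1) decays exponentially in $t$. In particular, all initial states converge together, and the MCLE is negative along every trajectory.*

Gaussian white noise satisfies the hypothesis almost surely.

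For $t\ge1$, the undriven part of Eq. (3) reads

$$
r_F(t+1)=\phi(y(t)),\qquad y(t)=J_{FF}r_F(t)+b(t-1)h,\qquad h=J_{F,F^c}v_{F^c}. \tag{4}
$$

To prove entrainment, it suffices to show that Eq. (4) contracts exponentially after some time, uniformly in $b$ and in the initial states. In particular, $\|J_{FF}\|\le1/2$ is sufficient.

## III. DERIVATION OF THE INPUT CONNECTIONS

Equation (2) suggests dividing each row of $J$ by the field that the corresponding neuron receives, which cancels the gain. We therefore seek signs $\sigma_i$ and margins $m_i>0$ such that

$$
\sigma_ih_i-|(J_{FF}\sigma)_i|\ge m_i/2\qquad(i\in F), \tag{5}
$$

while $A=M^{-1}J_{FF}$ has small norm. Here $M=\operatorname{diag}(m_i)$, restricted to the relevant indices.

To see the meaning of Eq. (5), put $b(-1)=1$ and define

$$
\bar r(t)=b(t-2)\sigma,\qquad \bar y(t)=J_{FF}\bar r(t)+b(t-1)h .
$$

Then, for every sign sequence and every solution of Eq. (4),

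$$
\bar r_i(t+1)\,\bar y_i(t)\ge m_i/2,\qquad
y(t)-\bar y(t)=MA\big(r_F(t)-\bar r(t)\big). \tag{6}
$$

Thus $\bar r$ is an approximate trajectory on which every undriven neuron has a large field.

Throughout Secs. III and IV we assume $|J_{ii}|\le1/4$. Some restriction is necessary, since $J=gI$ with large $g$ requires every neuron to be driven. We use two known theorems.

*Paving* (Ravichandran and Srivastava [12], sharpening Refs. [10,11]). If $T$ is an $n\times n$ matrix with zero diagonal and $0<\delta<1$, there is a set $G$ with $|G|\ge c\delta^2n$ and $\|T_{GG}\|\le\delta\|T\|$.

*Vector balancing* (Guo, Fang and Lu [14]; we use the constant of Karingula and Lovett [15]). Any finite family of vectors of Euclidean norm at most 1 has a signed sum of maximum norm at most 36.

We need the second theorem in the rounding form of Ref. [16]. If a matrix $T$ has columns of norm at most $\rho$ and $z\in[0,1]^n$, there is a $\hat z\in\{0,1\}^n$ that agrees with the integer coordinates of $z$ and satisfies

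$$
\|T(\hat z-z)\|_\infty\le36\rho. \tag{7}
$$

To see this for $z$ with denominator $2^k$, balance the columns whose coordinates are odd multiples of $2^{-k}$, and move those coordinates by $\pm2^{-k}$ accordingly. Repeat for $k-1,\dots,1$ and sum the errors. General $z$ follows by taking a limit.

### A. Input signs

We first assign a scale to each neuron, by an argument in the tradition of Grothendieck factorization [17]. Let $\Sigma$ maximize

$$
\sum_i\ln\big(1+(J\Sigma J^\top)_{ii}\big)
$$

over correlation matrices, that is, positive semidefinite matrices with unit diagonal. Put

$$
w_i^2=1+(J\Sigma J^\top)_{ii},\qquad Q=J^\top\operatorname{diag}(w_i^{-2})J .
$$

First-order optimality gives $\operatorname{tr}(Q\Sigma')\le\operatorname{tr}(Q\Sigma)\le N$ for every correlation matrix $\Sigma'$. Since $\Sigma'=I$ is strictly feasible, semidefinite duality gives numbers $\mu_j\ge0$ with $Q\preceq\operatorname{diag}(\mu_j)$ and $\sum_j\mu_j\le N$. Equivalently,

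$$
\sum_i\frac{(Jz)_i^2}{w_i^2}\le\sum_j\mu_jz_j^2\quad\text{for all }z,
\qquad\sum_j\mu_j\le N. \tag{8}
$$

Fix $R\ge1000$ and let $H=\{i:w_i\ge R\}$.

Suppose first that $|H|<N/2$. Then the set $E=\{i\notin H:\mu_i\le4\}$ has at least $N/4$ elements, and Eq. (8) gives $\|J_{EE}\|\le2R$. The off-diagonal part of $J_{EE}$ has norm at most $3R$. Paving it with $\delta=1/(12R)$ gives a set $F$ with $|F|\ge cN/R^2$ and $\|J_{FF}\|\le1/2$.

Suppose next that $|H|\ge N/2$. We use hyperplane rounding [18]. Draw $\zeta\sim\mathcal N(0,\Sigma)$, and put

$$
v=\operatorname{sgn}\zeta,\qquad X_i=(Jv)_i/w_i,\qquad Y_i=(J\zeta)_i/w_i .
$$

Each $Y_i$ is a centered Gaussian of variance at most 1. Since $\mathbb E\,v\zeta^\top=\sqrt{2/\pi}\,\Sigma$, for $i\in H$ we have

$$
\mathbb E X_iY_i=\sqrt{2/\pi}\,(1-w_i^{-2})\ge\tfrac34\sqrt{2/\pi}.
$$

The event $|X_i|<1/4$ contributes at most $\frac14\sqrt{2/\pi}$ to this expectation. Let $E_0=\{i\in H:|X_i|\ge1/4\}$. Equation (8) gives $\sum_iX_i^2\le N$, so Hölder's inequality yields

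$$
\frac{N}{\sqrt{8\pi}}
\le\mathbb E\sum_{i\in E_0}|X_iY_i|
\le N^{1/2}(3N)^{1/4}\big(\mathbb E|E_0|\big)^{1/4}.
$$

Hence some $v$ has $|E_0|\ge N/(192\pi^2)>N/2000$. Remove from $E_0$ the indices with $\mu_i>4000$, of which there are fewer than $N/4000$, and call the remainder $E$. On $E$ we have $m_i:=|(Jv)_i|\ge w_i/4$. Equation (8) then gives $\|M^{-1}J_{EE}\|\le4\sqrt{4000}<253$.

Finally, let $J_i$ denote row $i$. Since $\sum_i\|J_i\|^2/w_i^2=\operatorname{tr}Q\le N$, fewer than $N/4$ rows have $\|J_i\|>2w_i$. If three quarters of the rows have norm at least $2R$, it follows that $|H|\ge N/2$. We have proved the following.

**Lemma 2.** *For every $R\ge1000$, at least one of the following holds.*

*(i) There is a set $F$ with $|F|\ge cN/R^2$ and $\|J_{FF}\|\le1/2$.*

*(ii) There are $v\in\{\pm1\}^N$ and a set $E$ with $|E|\ge N/4000$, on which $m_i=|(Jv)_i|\ge R/4$ and $\|M^{-1}J_{EE}\|\le253$.*

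*Alternative (ii) holds whenever at least three quarters of the rows of $J$ have norm at least $2R$.*

### B. The undriven set

Let $v$ and $E$ satisfy $m_i=|(Jv)_i|\ge250$ on $E$ and $\|M^{-1}J_{EE}\|\le253$. Put $\sigma_i=\operatorname{sgn}(Jv)_i$ and $\epsilon=1/500$.

The diagonal entries of $M^{-1}J_{EE}$ are at most $\epsilon/2$ in modulus. Paving its off-diagonal part gives $G\subseteq E$ with

$$
|G|\ge c|E|,\qquad\|\tilde A\|\le\epsilon,\qquad\tilde A:=M^{-1}J_{GG}. \tag{9}
$$

This does not yet give Eq. (5). Disconnecting $G$ from the input may spoil the fields of a few neurons, and reconnecting those may spoil others. A single unstable loop would destroy entrainment, so no exception can be ignored. We solve a fractional version of this problem and round the solution in one step.

For $z\in[0,1]^G$, with $\circ$ denoting the entrywise product, define

$$
f_i(z)=\max\Big\{\big|(\tilde A(v_G\circ z))_i\big|,\ \big|(\tilde A(\sigma\circ z))_i\big|\Big\}.
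$$

Then $\sum_if_i(z)^2\le2\epsilon^2|G|$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to 1 on $[0,1/16]$ and to 0 on $[1/8,\infty)$. Brouwer's theorem gives a point with $z_i=\chi(f_i(z))$ for every $i$. It has two properties:

- At most $512\epsilon^2|G|<|G|/2$ coordinates differ from 1.
- If $z_i>0$, then $f_i(z)<1/8$.

Stack $\tilde A\operatorname{diag}(v_G)$ above $\tilde A\operatorname{diag}(\sigma)$. The resulting matrix has columns of norm at most $\sqrt2\epsilon$. Apply Eq. (7) to it, and let $F=\{i:\hat z_i=1\}$. Then $|F|\ge|G|/2$. Every $i\in F$ has $z_i>0$, and therefore

$$
f_i(\hat z)\le\tfrac18+36\sqrt2\,\epsilon<\tfrac14 .
$$

Thus $|(J_{FF}v_F)_i|$ and $|(J_{FF}\sigma_F)_i|$ are both at most $m_i/4$. Since $h=(Jv)_F-J_{FF}v_F$, Eq. (5) follows.

**Lemma 3.** *Suppose that $m_i=|(Jv)_i|\ge250$ on $E$ and $\|M^{-1}J_{EE}\|\le253$. There is a set $F\subseteq E$ with $|F|\ge c|E|$ such that driving $F^c$ with signs $v$ gives Eq. (5) and $\|A\|\le\epsilon=1/500$.*

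## IV. THE UNDRIVEN FRACTION OF AN ARBITRARY NETWORK

### A. Time-dependent inputs

Let every row of $J$ have at most $d\ge1$ nonzero entries. Choose $a\ge1$ with $1-\phi(a)\le d^{-1/2}$, and apply Lemma 2 with $R=1000a$. Alternative (i) gives entrainment at once. In alternative (ii), we take $F$ from Lemma 3, so that $|F|\ge cN$ and $m_i\ge250a$.

Let $r^*$ solve Eq. (4) with $r^*(1)=\bar r(1)$, and let $y^*$ be its field. We claim that

$$
\|r^*(t)-\bar r(t)\|_\infty\le d^{-1/2}\qquad(t\ge1).
$$

Each row of $A$ has $\ell^1$ norm at most $\epsilon\sqrt d$. If the claim holds at time $t$, Eq. (6) therefore gives

$$
\bar r_i(t+1)\,y_i^*(t)\ge(\tfrac12-\epsilon)m_i\ge m_i/4\ge a .
$$

The choice of $a$ gives the claim at time $t+1$, completing the induction.

In particular, $|y_i^*(t)|\ge m_i/4$ at all times. By Eq. (2), every other solution satisfies

$$
\|r_F(t+1)-r^*(t+1)\|\le8\epsilon\,\|r_F(t)-r^*(t)\|.
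$$

After a number of steps depending only on $N$, every solution is within distance 1 of $r^*$. Its fields then satisfy $|y_i|\ge m_i/4-\epsilon m_i\ge m_i/8$. From that time on, Eq. (2) shows that any two solutions approach each other by a factor $16\epsilon<1/2$ per step. All of these bounds are uniform in $b$, so we reach our main conclusion.

**Theorem 1.** *Let $\phi$ be a sigmoid. Let $J$ be any real $N\times N$ matrix with $|J_{ii}|\le1/4$ and at most $d\ge1$ nonzero entries per row. Let $a\ge1$ satisfy $1-\phi(a)\le d^{-1/2}$. Then some $u\in\{-1,0,1\}^N$ entrains the network and leaves at least*

$$
cN/a^2
$$

*neurons undriven. If at least three quarters of the rows have norm at least $2000a$, the number can be taken to be at least $cN$.*

For the hard tanh we may take $a=1$, so the undriven fraction is an absolute constant. For the error function we may take $a^2=1+\ln d$. The guaranteed fraction is then $c/(1+\ln d)$ at every gain, compared with $1/(d+1)$ for a feedback vertex set.

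### B. Constant inputs

For a constant input vector $I$, the dynamics are $r(t+1)=\phi(Jr(t)+I)$. We can now repair a spoiled field with an input of finite size, so rounding is unnecessary.

Apply Lemma 2 with $R=1000$. In alternative (i), let $G$ be the set it supplies and choose $v$ arbitrarily. In alternative (ii), take $G$ from Eq. (9). For large $\xi$, set $x_j=\xi v_j$ outside $G$. By Brouwer's theorem, we can choose $x_i$ for $i\in G$ so that

$$
x_i=
\begin{cases}
(J\phi(x))_i&\text{in alternative (i)},\\[2pt]
\sigma_i\max\{\sigma_i(J\phi(x))_i,\ m_i/2\}&\text{in alternative (ii)}.
\end{cases}
$$

Put $I=x-J\phi(x)$, so that $\phi(x)$ is a fixed point.

In alternative (i), $I$ vanishes on $G$. In alternative (ii), $I_i\ne0$ with $i\in G$ requires $|(J(\phi(x)-v))_i|>m_i/2$. For large $\xi$, Eq. (9) gives

$$
\big\|M^{-1}\big(J(\phi(x)-v)\big)_G\big\|\le3\epsilon\sqrt{|G|}.
$$

Hence at most $36\epsilon^2|G|$ neurons of $G$ are driven.

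In both alternatives, $e(t)=r(t)-\phi(x)$ obeys

$$
\|e_G(t+1)\|\le\tfrac12\|e_G(t)\|+\|J\|\,\|e_{G^c}(t)\|,
\qquad
\|e_{G^c}(t+1)\|\le\frac{2\|J\|}{\xi}\|e(t)\|.
$$

Here we used Eq. (2) and the 1-Lipschitz property. For large $\xi$, these inequalities force exponential decay.

**Theorem 2.** *For every sigmoid and every $J$ with $|J_{ii}|\le1/4$, there is a constant input with at least $cN$ zero entries under which the network has a globally exponentially stable fixed point.*

## V. THE UNDRIVEN FRACTION OF A RANDOM NETWORK

We now take $\phi(x)=\operatorname{erf}(\sqrt\pi x/2)$ and the ensemble of Ref. [5]. The entries of $J$ are independent. Each is zero with probability $1-\alpha$ and is otherwise distributed as $\mathcal N(0,g^2/N)$. We fix $\alpha\in(0,1]$, take $g$ large, and then let $N\to\infty$. Write $\gamma=\sqrt\alpha\,g$. The probabilistic statements in this section hold with probability tending to one.

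We have $\max_i|J_{ii}|\le1/4$, and $\|J\|\le3\gamma$ because $\|J\|\to2\gamma$ [19]. Moreover, simultaneously for all $0<\beta\le1$,

$$
\|J_{UV}\|\le g\psi(\beta)\quad\text{if }|U|,|V|\le\beta N,
\qquad\psi(\beta):=5\sqrt{\beta\ln(e/\beta)}. \tag{10}
$$

To verify this, condition on the positions of the zeros. A $k\times k$ submatrix is then a conditional expectation of a full Gaussian matrix, so its expected norm is at most $2g\sqrt{k/N}$. By Gaussian concentration [20], its norm exceeds this value by $gt/\sqrt N$ with probability at most $e^{-t^2/2}$. Take $t^2=6k\ln(eN/k)$ and sum over the at most $(eN/k)^{2k}$ pairs of sets. The total failure probability is at most $\sum_{k=1}^N(k/eN)^k=o(1)$.

### A. From margins to entrainment

Suppose that Eq. (5) holds with $m_i\ge\gamma/2$ and $\|A\|\le1/8$. Put $e(t)=r_F(t)-\bar r(t)$ and $\tau=1-\phi(\gamma/4)$. Equations (2) and (6) give

$$
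|e_i(t+1)|\le\tau+4|(Ae(t))_i|,
\qquad
\|e(t+1)\|\le\tau\sqrt N+\tfrac12\|e(t)\|.
$$

Thus $\|e(t)\|\le3\tau\sqrt N$ after a time $t_0$ depending only on $\gamma$.

Let $U(t)=\{i\in F:|y_i(t)|<\gamma/8\}$. Each member of this set has $|(Ae(t))_i|>1/4$. Hence, for $t\ge t_0$ and large $g$,

$$
|U(t)|\le3\tau^2N\le g^{-3}N .
$$

The matrix $D(t)=\operatorname{diag}\phi'(y_i(t))$ has entries at most 1, and at most $\phi'(\gamma/8)$ outside $U(t)$. By Eq. (10),

$$
\|D(t+1)^{1/2}J_{FF}D(t)^{1/2}\|
\le g\psi(g^{-3})+6\gamma\sqrt{\phi'(\gamma/8)}\le\tfrac12
$$

for large $g$. The Jacobian product $D(t)J_{FF}\cdots D(t_0)J_{FF}$ therefore has norm at most $2^{-(t-t_0)}\|J\|$ along every trajectory. Since the cube is convex, the network is entrained within a number of steps independent of $N$.

### B. Random input weights

Draw all $N$ input weights as standard Gaussians, independently of one another and of $J$. Let $v$ be their signs. Given $v$, the variables $(Jv)_i$ are independent, identically distributed and asymptotically $\mathcal N(0,\gamma^2)$. Therefore

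$$
E=\{i:|(Jv)_i|\ge\gamma/2\}
$$

has at least $N/2$ elements, and $\|M^{-1}J_{EE}\|\le6$. For $\gamma\ge500$, Lemma 3 supplies a set of at least $cN$ input connections whose deletion gives the hypotheses of Sec. V A.

### C. An explicit rule

For $\alpha=1$, a direct construction gives a much better constant. Let $G$ consist of the first $n=\lceil N/48\rceil$ neurons, so that $\|J_{GG}\|\le0.29g$ by Ref. [19]. Put $v_j=1$ on $G$. For $j\notin G$, put

$$
\bar J_j=\frac1n\sum_{i\in G}J_{ij},\qquad v_j=\operatorname{sgn}\bar J_j .
$$

For $i\in G$, let $h_i^0=\sum_{j\notin G}J_{ij}v_j$ and $\rho_i=\sum_{j\in G}J_{ij}$.

Gaussian column means are independent of the centered columns. We may therefore represent

$$
h_i^0=\sum_{j\notin G}|\bar J_j|+\eta_i-\bar\eta .
$$

Here the $\eta_i$ are independent $\mathcal N(0,(1-n/N)g^2)$ variables, independent of the $\rho_i$, and $\bar\eta=o(1)$ is their mean. The first term converges to $47g/\sqrt{24\pi}>5.41g$, and $\eta_i\pm\rho_i$ has law $\mathcal N(0,g^2)$. A standard Gaussian exceeds $3.4$ with probability less than $3.4\times10^{-4}$. Consequently,

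$$
B_0=\{i\in G:h_i^0-|\rho_i|<2g\}
$$

has at most $\beta_0N$ elements, where $\beta_0=1.5\times10^{-5}$.

Set $\beta_l=4^{-l}\beta_0$. Let $B_{l+1}$ consist of those $i\in G\setminus(B_0\cup\dots\cup B_l)$ for which

$$
\Big|\sum_{j\in B_l}J_{ij}\Big|>2g\psi(\beta_l).
$$

We claim that $|B_l|\le\beta_lN$ for every $l$. Suppose that this first fails at $l+1$. Then $B_l$ is nonempty, so $\beta_lN\ge1$. We can choose $U\subseteq B_{l+1}$ with $\beta_lN/4\le|U|\le\beta_lN$. This gives

$$
\|J_{UB_l}\mathbf 1\|^2>g^2\psi(\beta_l)^2\beta_lN,
$$

contradicting Eq. (10).

Let $B=\bigcup_lB_l$ and $F=G\setminus B$. Then $|F|\ge n-\frac43\beta_0N\ge N/50$. Also, $\psi(\beta_l)\le0.068\cdot2^{-l}(1+0.06\,l)$, so $\sum_l\psi(\beta_l)<0.15$. Every $i\in F$ therefore has $|\sum_{j\in B}J_{ij}|\le0.3g$, and

$$
h_i-|(J_{FF}\mathbf 1)_i|\ge h_i^0-|\rho_i|-0.6g\ge1.4g .
$$

Thus Eq. (5) holds with $\sigma=\mathbf 1$ and $m_i=2.4g$, and $\|A\|\le0.29/2.4<1/8$. Section V A applies, and we obtain the following.

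**Theorem 3.** *Consider the error-function network above, with fixed $\alpha$ and fixed $g\ge g_0(\alpha)$. With probability tending to one as $N\to\infty$, the following hold.*

*(a) Starting from independent Gaussian input weights on all neurons, one can delete at least $cN$ of them and entrain the network.*

*(b) If $\alpha=1$, the rule of Sec. V C entrains the network with $p\le0.98$.*

*In both cases, the number of steps needed is independent of $N$.*

## VI. LOWER BOUNDS ON THE INPUT PARTIALITY

### A. A deterministic network

Suppose that $x(1-\phi(x))\to0$ as $x\to\infty$, and choose $g>1$ with $g(1-\phi(g/2))\le1/2$. Take disjoint triples of neurons, with all couplings between distinct members of a triple equal to $-g$.

If exactly two members of a triple are undriven, choose a constant signal that makes the third output $-1$. The remaining dynamics are

$$
(r_1,r_2)\mapsto\big(\phi(g(1-r_2)),\ \phi(g(1-r_1))\big).
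$$

The rectangle $[1-1/(2g),1]\times[0,1/2]$ and its mirror image are disjoint and invariant. Entrainment therefore fails.

If all three members are undriven, the origin is fixed, while the set $\{\rho(1,1,1):1/2\le|\rho|\le1\}$ is invariant. Entrainment fails again. Each triple thus needs at least two driven neurons.

### B. The Gaussian network

Let $\alpha=1$, let $\phi$ be any sigmoid, and fix $a_0$ with $\phi(a_0)\ge0.99$. Set $T=\lfloor c'N\rfloor$ for a small absolute constant $c'$. For fixed $u\in\{-1,0,1\}^N$ and fixed $b$, consider the solutions $r,r'$ of Eq. (3) starting from $\mathbf 1$ and $-\mathbf 1$.

We use Gaussian conditioning, as in Ref. [21]. Orthonormalize

$$
r(0),\ r'(0),\ \dots,\ r(T-1),\ r'(T-1)
$$

in this order. Whenever a vector lies in the preceding span, add a new orthogonal direction by a fixed rule. Call the resulting $N\times2T$ matrix $O$. Each column of $O$ is determined by the images under $J$ of the preceding columns. Hence $Z=\sqrt N\,JO/g$ has independent standard Gaussian entries.

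Consider the sets

$$
\{z:z\cdot k\ge a_0,\ z\cdot k'\le-a_0\}\ \cup\
\{z:z\cdot k\le-a_0,\ z\cdot k'\ge a_0\},
\qquad k,k'\in\mathbb R^{2T}. \tag{11}
$$

This class has VC dimension $O(T)$. The largest discrepancy between the Gaussian measure of such a set and the fraction of rows of $Z$ in it therefore has expectation $O(\sqrt{T/N})$ [20, Sec. 8.3]. Choose $c'$ so that this expectation is at most $0.005$. By the bounded differences inequality, the discrepancy exceeds $0.08$ with probability at most $e^{-0.011N}$.

There are at most $(2000e)^{N/1000}\le e^{0.009N}$ choices of $u$ with $p\le10^{-3}$, and there are $2^T$ sign sequences. For small $c'$, with probability tending to one, the discrepancy is at most $0.08$ for all these choices simultaneously.

Call a neuron *split* if its two rates have opposite signs and both have modulus at least $0.99$. Initially every neuron is split. Suppose that the split set $P$ has at least $N/10$ elements at a time $t<T$. Then $\|r\|,\|r'\|\ge0.3\sqrt N$. With $S=\|r_{P^c}\|\|r'_{P^c}\|\le0.9N$, Cauchy–Schwarz gives

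$$
r\cdot r'\le S-0.098N,\qquad\|r\|\|r'\|\ge S+0.098N .
$$

The cosine of the angle between $r$ and $r'$ is thus at most $0.802/0.998<\cos(\pi/5)$.

Take $k=gO^\top r/\sqrt N$ and $k'=gO^\top r'/\sqrt N$. Then $Zk=Jr$ and $Zk'=Jr'$. A standard Gaussian vector has inner products of opposite signs with $k$ and $k'$ with probability at least $1/5$. Since $\|k\|,\|k'\|\ge0.3g$, the set (11) has Gaussian measure at least $0.195$ for large $g$. At the next step, at least

$$
(0.195-0.08-0.001)N>N/10
$$

undriven neurons are therefore split.

By induction, $\|r(t)-r'(t)\|^2>N/3$ for all $t\le T$. Entrainment within $L$ steps would give squared distance at most $N/4$ at time $2L$, so it requires $2L>T$.

**Theorem 4.**

*(a) If $\phi$ is a sigmoid with $x(1-\phi(x))\to0$, then for every $N$ divisible by 3 there is a network with zero self-couplings in which entrainment requires $p\ge2/3$.*

*(b) Let $\phi$ be any sigmoid, and let $J$ be dense Gaussian with fixed $g\ge g_0(\phi)$. With probability tending to one, for every $u$ with $p\le10^{-3}$ and every sign sequence, the solutions of Eq. (3) from $\pm\mathbf 1$ remain at squared distance greater than $N/3$ for all $t\le c'N$. In particular, no such $u$ entrains the network within $c'N/2$ steps.*

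## VII. DISCUSSION

The limit $p_c\to1$ is a consequence of choosing the input connections independently of the recurrent weights. In the dense Gaussian network at large gain, the least partiality that permits entrainment in bounded time lies between $0.001$ and $0.98$. For the hard tanh, the undriven fraction that can be guaranteed over all networks with $|J_{ii}|\le1/4$ lies between a positive absolute constant and $1/3$. Its order is therefore determined, although its value is not.

Several limitations remain. The constant obtained from Sec. III is very small, and we have not optimized it. The amplification required in Lemma 1 depends on the network. Theorem 4(b) does not exclude synchronization after more than a linear number of steps. We also do not know whether the factor $1+\ln d$ is necessary for the error function with arbitrary weights and time-dependent signals. It arises from the small fluctuations of neurons that never saturate exactly, and it is absent in Theorems 2 and 3. The Komlós theorem is used only for Theorems 1 and 3(a).

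Finally, in our high-gain construction the undriven neurons essentially repeat the sign of the signal with a delay. The results concern stability and imply nothing about memory capacity. Whether a gain-independent undriven fraction is compatible with long memory near the edge of chaos remains open.
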